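# The Price of Perfect Fairness in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning (PFL) methods are called fairer when the test losses of their clients vary less. In the linear model on which FLAME, pFedMe and Ditto have been compared, local training makes this variance zero for every population of clients. We ask whether collaboration can improve accuracy while keeping the variance at zero. It can if and only if the dimension $d$ is at least three. We propose LEVEL, a deterministic one-round method that chooses each client's Moreau regularization parameter by solving a scalar Riccati equation. For every population, all clients obtain the same expected test loss, and this loss is smaller than under local training. We then determine how much of the benefit of collaboration any such method can retain on Gaussian populations of $m$ clients. Uniformly in the dimension and the heterogeneity, the optimal fraction is $(1+o(1))\,4j_d^2/(d^2z)$ as $m\to\infty$. Here $j_d$ is the first positive zero of the Bessel function $J_{d/2-2}$, and $z>1$ solves $z-1-\log z=(2\log m)/d$. In dimension three, the fraction is asymptotic to $\pi^2/(6\log m)$. Perfect fairness therefore makes large federations less useful than moderate ones. For identical clients and fixed $d$, we also find the order of the optimal benefit under every variance budget. A constant fraction survives exactly when the budget is at least of order $m^{-1/2}$.

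**Index Terms.** Federated learning, personalization, performance fairness, robustness, Stein effect.

## I. Introduction

Federated learning lets clients with little data improve their models by collaborating. When their distributions differ, the improvement is uneven, and some clients may lose accuracy. *Performance fairness* measures this unevenness by the variance of the test losses across clients [3], [5].

Personalization is a common remedy. In pFedMe [2] and Ditto [3], each client fits its own model under a quadratic penalty on the distance to a global model. Zhu et al. [1] proposed FLAME, which solves the resulting Moreau envelope problem by ADMM. Following Lin et al. [4], they computed each client's expected test loss in federated linear regression. They argued that the shrinkage introduced by one ADMM round makes FLAME fairer than its competitors.

However, this comparison leaves out the fairest method in the model. Local training gives all clients the same expected test loss, whatever their true parameters are. With at least three clients and fixed regularization, each of the three PFL methods has an arbitrarily large variance on some populations. This suggests a question:

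> *Can collaboration be as fair as local training on every population, and also more accurate? If so, by how much?*

The difficulty is that a client far from the others can gain almost nothing. All other clients must then gain equally little, although nobody knows the true distances. Equality must hold for all values of $md$ unknown parameters.

We meet this requirement by giving all clients the same *unbiased estimate* of their loss, and then solving for models that have this estimate. For the converse, we show that every perfectly fair method that harms nobody has such a common estimate, in the sense of distributions. It can be bounded through whichever client happens to look least typical. The larger the federation, the less typical that client is.

Our contributions are the following.

- We show that a perfectly fair method can dominate local training exactly when $d\ge3$, and we construct one (Theorem 1).
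- We find the sharp asymptotic price of perfect fairness in all regimes of $(m,d)$ with $m\to\infty$. The converse allows any randomization, computation and communication (Theorem 2).
- For identical clients in high dimension, we show that the least error over all federation sizes is $(1+o(1))\sqrt{2d\log d}$, in units where local training has error $d$. About $\sqrt d$ clients attain it (Corollary 1).
- For identical clients in fixed dimension, we determine the price of approximate fairness up to constant factors (Theorem 3).
- We show that LEVEL stays fair and harmless under the Byzantine attacks of [1], with any number of attackers. We also show that one attacker can remove almost all the benefit of any such method (Proposition 1).

Section II reviews related work, and Section III gives the model. Section IV presents LEVEL, Section V states the results, and Section VI concludes. All proofs are in the Appendix.

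## II. Related Work

Our question comes from the fairness literature, while our tools come from shrinkage estimation.

**Fairness in federated learning.** Li et al. [5] proposed uniformity of client performance as a goal. For Gaussian linear models, Li et al. [3] showed that one regularization parameter optimizes both accuracy and fairness within the Ditto family, on average over the population. The comparisons in [1], [4] concern particular algorithms. Donahue and Kleinberg [6] gave tight bounds on the ratio of client errors under linear aggregation rules. Their errors are averaged over the true parameters, so the disparities come from sample sizes. Erraji et al. [7] observed that loss parity can penalize well-served clients, and proposed equalizing loss gaps instead. Fallah et al. [8] studied the finite-sample fairness–accuracy frontier of a predictor shared by two groups.

**Shrinkage and individual risks.** The usual estimator of a Gaussian mean is inadmissible exactly when $d\ge3$ [9], [10]. Efron and Morris [12] limited the harm that shrinkage does to atypical components. Blanchard et al. [15] and Duan and Wang [16] bounded the error of each task in multi-task estimation. These results control individual risks but do not make them equal. We use Stein's unbiased risk estimate [11]. Treating that estimate as a differential expression in the shrinkage function is classical [11], [13].

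**Lower bounds.** Brown [14] expressed Bayes risk through Fisher information. Bickel [17] and Berkhin and Levit [18] related the minimax gain on a large ball to a Dirichlet eigenvalue, which involves the first zero of $J_{d/2-1}$. Our Bessel function has a different order because clients outside the ball must not be harmed. The second-moment calculation in Theorem 3 is borrowed from sparse signal detection [19], [20].

***Remarks.*** To our knowledge: 1) no collaborative method was known to equalize all clients' risks at every parameter value while dominating local training, for general $m$; 2) the accuracy lost through this requirement had not been determined; 3) its dependence on the number of clients had not been observed.

## III. Preliminaries

### A. Notations

We write $[m]=\{1,\dots,m\}$, with $m\ge2$, and $\operatorname{var}_i a_i$ for the empirical variance of $a_1,\dots,a_m$. Logarithms are natural. The standard Gaussian density in any dimension is $\varphi$. The Fisher information of a smooth function $f\ge0$, not necessarily normalized, is
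$$I(f):=\int_{\{f>0\}}\frac{\|\nabla f\|^2}{f}.$$

| Notation | Description |
|---|---|
| $\Theta=(\theta_1,\dots,\theta_m)$ | The population of true parameters |
| $X=(x_1,\dots,x_m)$ | The local estimates; $X_{-i}$ omits client $i$ |
| $\bar x$, $\bar x_{-i}$ | The means of $X$ and $X_{-i}$ |
| $c$ | $1-1/m$ |
| $y_i$ | $x_i-\bar x_{-i}=(x_i-\bar x)/c$ |
| $j_d$ | The first positive zero of $J_{d/2-2}$ |
| $z=z(m,d)$ | The root $z>1$ of $z-1-\log z=(2\log m)/d$ |

### B. Federated Linear Regression

We use the model of [1, Section V-D]. Client $i$ has a fixed design $A_i\in\mathbb R^{N\times d}$ with $A_i^\top A_i=Nb\,\mathbf I$. It observes $A_i\theta_i$ with independent Gaussian noise of variance $\sigma^2$, which we take as known. Choose units so that $\sigma^2/(bN)=1$. The least squares estimates are then independent, with
$$x_i\sim\mathcal N(\theta_i,\mathbf I).$$

A *method* $\delta$ gives client $i$ a model $\delta_i(X,U)$. Here $\delta_i$ is measurable and $U$ is independent randomness with a fixed law. The regression residuals can be included in $U$, so this covers every protocol that uses the clients' data.

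As in [1], test losses are averaged over both training and test noise. The test loss of client $i$ is $\frac{\sigma^2}2+\frac b2\mathbb E_\Theta\|\delta_i-\theta_i\|^2$. It is therefore enough to study the *gain* over local training,
$$G_i(\Theta):=d-\mathbb E_\Theta\|\delta_i-\theta_i\|^2 .$$

### C. Moreau Personalization

Given a global model $w$ and a parameter $\lambda\in[0,\infty]$, the personalized model of [1]–[3] is
$$\delta_i=\frac{b\,x_i+\lambda w}{b+\lambda}.\tag{1}$$
In the one-round analysis of [1], FLAME has $w=q\bar x$ for a known $q\in(0,1)$, while pFedMe and Ditto correspond to $q=1$. If $\bar\theta$ is the mean of $\Theta$, then
$$\operatorname{var}_iG_i=\Big(\frac{\lambda}{b+\lambda}\Big)^4\operatorname{var}_i\|q\bar\theta-\theta_i\|^2 .$$
The proof that $q<1$ is fairer [1, Proposition 3] assumes that all $\|\theta_i\|$ are equal. Some such assumption is needed. For $m=2$ and $\theta_1=0\ne\theta_2$, the variance vanishes only at $q=1$.

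## IV. Proposed LEVEL

### A. Problem Formulation

**Definition 1 (Safety and fairness).** A method is *safe* if $G_i(\Theta)\ge0$ for all $i$ and $\Theta$. It is *$v$-fair* if $\operatorname{var}_iG_i(\Theta)\le v$ for all $\Theta$. It is *perfectly fair* if it is $0$-fair.

A method is safe and perfectly fair exactly when, on every population, it is at least as good as local training in both mean test loss and fairness.

We measure usefulness on the Gaussian populations of [3]. Let the $\theta_i$ be i.i.d. $\mathcal N(\mu,\tau^2\mathbf I)$, where $\tau=0$ means identical clients. The posterior mean, which knows $(\mu,\tau)$, has expected gain $d/(1+\tau^2)$.

**Definition 2 (Efficiency).** The fraction of this gain retained by $\delta$ is
$$\mathcal E(\delta;\mu,\tau):=\frac{1+\tau^2}{d}\,\mathbb E\Big[\frac1m\sum_{i=1}^mG_i(\Theta)\Big]\le1 .$$

With $w=\bar x$ and $\lambda=b/\tau^2$, the model (1) has efficiency $1-1/m$. The James–Stein rule $x_i-(d-2)y_i/\|y_i\|^2$ is safe and has efficiency $(1-1/m)(1-2/d)$. Hence safety alone does not force the efficiency to decay with $m$.

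### B. Algorithmic Design

Let $d\ge3$. We first specify the gain each client should receive, as a function of the data.

**Definition 3 (Feasible target).** A measurable function $V_i(X)\ge0$ is *feasible* for client $i$ if one of the following bounds holds for all $X$:
$$V_i\le\min\Big\{(d-2)c,\ \frac{(d-2)^2}{\|y_i\|^2}\Big\},\tag{S}$$
$$V_i\le\min\Big\{4c,\ \frac{4j_d^2}{R_i^2}\Big\}\,\mathbf 1\{\|y_i\|<R_i\}.\tag{B}$$
In (B), the radius $R_i\ge0$ may depend on $X_{-i}$ only.

Fix $X_{-i}$, and regard $V_i$ as a function of $y=y_i$. Define
$$(\mathcal Th)(y):=\frac12\int_0^1t^{d-1}\Big[V_i(ty)+t^2\|y\|^2h(ty)^2\Big]dt,\qquad h_i:=\lim_{n\to\infty}\mathcal T^n0 .\tag{2}$$
Lemma 1 shows that the limit exists and lies in $[0,c]$. The equation $h=\mathcal Th$ is a scalar Riccati equation along the segment from $\bar x_{-i}$ to $x_i$. The model of client $i$ is
$$\delta_i=x_i-h_i\,y_i.\tag{3}$$

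To obtain perfect fairness, we choose one target that is feasible for everybody. We use two such targets:
$$V^{\rm S}:=\min\Big\{(d-2)c,\ \frac{(d-2)^2}{\max_k\|y_k\|^2}\Big\},$$
$$V^{\rm B}:=\min\Big\{4c,\ \frac{4j_d^2}{\max_kR_k^2}\Big\}\prod_{k=1}^m\mathbf 1\{\|y_k\|<R_k\}.$$
The second is defined for $m\ge3$, with
$$R_k^2:=\big(2\log m+\sqrt{\log m}\big)s_k^2,\qquad s_k^2:=\frac1{d(m-2)}\sum_{l\ne k}\|x_l-\bar x_{-k}\|^2 .$$
Neither target uses $\mu$ or $\tau$.

> **Algorithm 1: LEVEL**
>
> **Input:** a target $V\in\{V^{\rm S},V^{\rm B}\}$.
> 1. Each client uploads $x_i$.
> 2. The server sets $w=\bar x$ and computes each $h_i$ from (2) with $V_i=V$.
> 3. The server sends $w$ and $\lambda_i=bh_i/(c-h_i)\in[0,\infty]$ to client $i$.
> 4. Client $i$ outputs (1) with $\lambda=\lambda_i$, which equals (3).

### C. Connections with Existing Work

In the one-round setting of [1], a FLAME client uploads $qx_i$, so LEVEL needs the same information. Its output also has the Moreau form (1), with a regularization parameter that depends on the client and the data. It adds no noise.

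The quantity $(d-2)^2/\|y_i\|^2$ is the unbiased estimate of client $i$'s James–Stein gain. Apart from the cap, $V^{\rm S}$ gives everybody the smallest of these estimates.

## V. Theoretical Analysis

### A. Two Key Lemmas

The first lemma shows that every feasible target is met exactly.

**Lemma 1 (Prescribed gain).** *Let $d\ge3$, and let $V_i$ be feasible for client $i$. Then $0\le h_i\le c$. For every $\theta_i$ and every value of $X_{-i}$, the model (3) satisfies*
$$d-\mathbb E\big[\|\delta_i-\theta_i\|^2\mid X_{-i}\big]=\mathbb E[V_i\mid X_{-i}].$$

The second lemma bounds the common gain. Its density $\zeta$ describes an atypical observation that is likely to occur somewhere among $m$ ordinary ones. The additional term $\xi$ exploits safety.

**Lemma 2 (Hidden client).** *Let $\delta$ be safe and perfectly fair, with common gain $G$. Let $p$ be the density of $\mathcal N(\mu,(1+\tau^2)\mathbf I)$, and let $0<\varepsilon\le1/4$. Suppose that $\zeta\in C_c^\infty(\mathbb R^d)$ is a probability density with*
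$$\zeta\le\varepsilon^3(m-1)\,p .$$
*Let $\xi=\nu*\varphi$, where $0\le\nu\in C_c^\infty(\mathbb R^d)$ may be zero. Then for some $\kappa\in[1-4\varepsilon,1]$,*
$$\mathbb E\,G(\Theta)\le\kappa I(\zeta+\xi)+(1-\kappa)I(p)+\varepsilon I(\xi),$$
*where the $\theta_i$ are i.i.d. $\mathcal N(\mu,\tau^2\mathbf I)$.*

### B. Existence

**Theorem 1.** *The following hold for every $m\ge2$.*

*a) If $d\ge3$, LEVEL is safe and perfectly fair, with $G_i(\Theta)=\mathbb E_\Theta V$ for all $i$. For $V=V^{\rm S}$, this gain is positive for every $\Theta$.*

*b) If $d\le2$, every safe method has $G_i\equiv0$ for all $i$.*

### C. The Price of Perfect Fairness

Let $\overline{\mathcal E}(m,d)$ be the supremum of $\mathcal E(\delta;\mu,\tau)$ over all $(\mu,\tau)$ and all safe, perfectly fair methods. In particular, the method may be tuned to $(\mu,\tau)$. Let $\underline{\mathcal E}(m,d)$ be the value of $\inf_{\mu,\tau}\mathcal E$ for LEVEL with the better of its two targets. Theorem 1 gives $\underline{\mathcal E}\le\overline{\mathcal E}$.

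**Theorem 2.** *a) As $m\to\infty$, uniformly in $d\ge3$, both $\overline{\mathcal E}(m,d)$ and $\underline{\mathcal E}(m,d)$ equal*
$$(1+o(1))\,\frac{4j_d^2}{d^2\,z(m,d)} .$$

*b) If both $m$ and $d$ tend to infinity, then*
$$(1-o(1))\Big(1-\frac1z\Big)\le1-\overline{\mathcal E}\le1-\underline{\mathcal E}\le(1+o(1))\Big(1-\frac1z+\frac1m\Big).$$

Thus LEVEL is asymptotically optimal at all levels of heterogeneity simultaneously. Part b) identifies the loss even when the efficiency tends to one. The main regimes are as follows.

| Regime, with $m\to\infty$ | Optimal efficiency |
|---|---|
| $d=3$ | $(1+o(1))\,\pi^2/(6\log m)$ |
| $d$ fixed | $(1+o(1))\,2j_d^2/(d\log m)$ |
| $1\ll d\ll\log m$ | $(1+o(1))\,d/(2\log m)$ |
| $d\asymp\log m$ | $(1+o(1))/z$ |
| $\log m\ll d\le m^2$ | $1-(2+o(1))\sqrt{(\log m)/d}$ |

Without constraints, $m$ identical clients can reach squared error $d/m$, which tends to zero. A safe and perfectly fair method has a positive error floor, whatever $m$ is.

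**Corollary 1 (Best federation size).** *As $d\to\infty$,*
$$\inf_{m\ge2}\ \inf_\delta\ \sup_\mu\ \mathbb E_{(\mu,\dots,\mu)}\|\delta_1-\mu\|^2=(1+o(1))\sqrt{2d\log d},$$
*where $\delta$ ranges over safe, perfectly fair methods. LEVEL attains this value with $V^{\rm S}$ and $m=\lceil\sqrt d\,\rceil$.*

### D. Approximate Fairness

The logarithmic decay does not depend on exact equality of the losses.

**Theorem 3.** *Fix $d\ge3$. For $m\ge2$ and $v\ge0$, put*
$$K:=\min\Big\{\sqrt m,\ \frac1{v\sqrt m}\Big\},$$
*with $1/0=\infty$. There are constants $c_d,C_d>0$, depending only on $d$, such that*
$$\frac{c_d}{\log(2+K)}\le\sup_\delta\inf_\mu\mathcal E(\delta;\mu,0)\le\sup_\delta\sup_\mu\mathcal E(\delta;\mu,0)\le\frac{C_d}{\log(2+K)},$$
*where $\delta$ ranges over safe, $v$-fair methods.*

The optimal efficiency stays bounded away from zero if and only if $v\sqrt m$ does. A budget $v=m^{-a}$ with any fixed $a>1/2$ already gives the order $1/\log m$ of perfect fairness.

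### E. Robustness

Call an attack *oblivious* if the malicious clients replace their estimates by vectors that are jointly independent of the benign clients' data. In one round, the same-value, sign-flipping and Gaussian attacks of [1] are all oblivious.

**Proposition 1.** *Let $d\ge3$.*

*a) Under an oblivious attack by any number of clients, LEVEL gives all benign clients the same nonnegative gain. With $V^{\rm S}$, this gain is positive.*

*b) Consider any safe, perfectly fair method. If one client replaces its estimate by an independent $\mathcal N(0,\gamma^2\mathbf I)$ vector, with $\gamma\ge1$, then every other client gains at most $d/\gamma^2$.*

## VI. Conclusion and Future Work

We showed that collaboration can be exactly as fair as local training, and strictly more accurate, on every population. We determined the asymptotic cost of this guarantee, which grows with the number of clients. In fixed dimension, a cost of the same order persists when a small variance is allowed.

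Our results concern expected losses in the model of [1], with equal isotropic designs and known noise. They do not make the losses equal on each realized training set, and the robustness guarantee excludes attackers who see benign data. Unequal sample sizes and the sharp constants in Theorem 3 remain open.

## Appendix A: Existence and Robustness

### A. Some Useful Properties

**(P1) Brown's identity [14].** If $\theta\sim\nu$ and $x\sim\mathcal N(\theta,\mathbf I)$, the Bayes risk under squared error is $d-I(\nu*\varphi)$. Hence, if $\theta_i\sim\nu$ independently of the other parameters, every method has $\mathbb E\,G_i\le I(\nu*\varphi)$.

**(P2) Smoothing.** For $u\in C_c^\infty$ and a Gaussian density $g$, the Cauchy–Schwarz inequality gives
$$\frac{\|\nabla(u^2*g)\|^2}{u^2*g}\le4\|\nabla u\|^2*g .$$
In particular, $I(u^2*g)\le4\int\|\nabla u\|^2$.

**(P3) Gaussian means.** For $d\le2$, the estimator $x$ of $\theta$ is admissible [9], [14]. In any dimension, the minimax risk for the common mean of $m$ observations with identity covariance is $d/m$.

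**(P4) Gebelein's inequality [21], in vector form.** Let $y,y'$ be jointly Gaussian, each with covariance $s^2\mathbf I$, and with cross-covariance $rs^2\mathbf I$. Then any square-integrable functions $f(y)$ and $f'(y')$ have correlation at most $|r|$ in absolute value.

**(P5) A Bessel profile.** Let $d\ge3$ and $\ell=d/2-1$. Define
$$\psi(r):=\begin{cases}r^{-\ell}J_\ell(j_dr),&r\le1,\\ J_\ell(j_d)\,r^{2-d},&r\ge1.\end{cases}$$
On $(0,1)$ we have $(r^{d-2}\psi)'=j_dr^\ell J_{\ell-1}(j_dr)$ [22]. This derivative is positive, and it tends to zero at $r=1$. Thus $\psi$ is positive and $C^1$, and $r^{d-2}\psi$ is nondecreasing. Together with Bessel's equation, this gives
$$(r^{d-1}\psi')'=-j_d^2\,r^{d-1}\psi\,\mathbf 1\{r<1\},\qquad0\le-\frac{r\psi'}{\psi}\le d-2.\tag{4}$$
We also use $j_3=\pi/2$ and $2j_d/d\to1$ as $d\to\infty$ [22].

### B. Proof of Lemma 1

Fix $X_{-i}$ and write $r=\|y\|$. If (B) holds with $R_i=0$, then $V_i=h_i=0$ and there is nothing to prove.

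*A supersolution.* In case (S), put
$$W=\frac{(d-2)^2}{r^2},\qquad H=\frac{d-2}{r^2},\qquad a=d-2 .$$
In case (B), let $\psi_i(r)=\psi(r/R_i)$, and put
$$W=\frac{4j_d^2}{R_i^2}\mathbf 1\{r<R_i\},\qquad H=-\frac{2\psi_i'}{r\psi_i},\qquad a=2(d-2).$$
In both cases, direct differentiation or (4) gives
$$(r^dH)'=\tfrac12r^{d-1}(W+r^2H^2),\qquad0\le r^2H\le a .$$
Feasibility gives $V_i\le W$ and $V_i+ac\le2dc$.

Suppose that $0\le h\le\min\{c,H\}$, where $H(0):=\infty$. Integrating the identity for $H$ shows that $\mathcal Th\le H$. Moreover, $r^2h^2\le ac$, so $\mathcal Th\le c$. Since $\mathcal T$ is monotone, the iterates $\mathcal T^n0$ increase to a measurable function $h_i\le\min\{c,H\}$. Monotone convergence gives $h_i=\mathcal Th_i$. For every unit vector $e$, this reads
$$r^dh_i(re)=\frac12\int_0^rs^{d-1}\big[V_i(se)+s^2h_i(se)^2\big]ds.\tag{5}$$

*The gain.* Let $f$ be the conditional density of $y$. It is Gaussian with covariance $\mathbf I$, and $x_i-\theta_i=-\nabla f(y)/f(y)$. Integrating by parts along each ray and using (5), we obtain
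$$\begin{aligned}\mathbb E[\langle h_iy,x_i-\theta_i\rangle\mid X_{-i}]&=-\int_{S^{d-1}}\int_0^\infty r^dh_i(re)\,\partial_rf(re)\,dr\,de\\&=\tfrac12\,\mathbb E\big[V_i+\|y\|^2h_i^2\mid X_{-i}\big].\end{aligned}$$
The integrals converge absolutely and the boundary terms vanish, because $h_i$ and $V_i$ are bounded. Expanding $\|x_i-\theta_i-h_iy\|^2$ proves the lemma. ∎

### C. Proof of Theorem 1

a) For every client, $V^{\rm S}$ satisfies (S) and $V^{\rm B}$ satisfies (B). Lemma 1 gives $G_i=\mathbb E_\Theta V\ge0$. The target $V^{\rm S}$ is positive everywhere.

b) Fix the parameters of the other clients, and average $\delta_i$ over $(X_{-i},U)$. By Jensen's inequality, this gives an estimator based on $x_i$ whose risk is at most $d-G_i\le d$ for all $\theta_i$. By (P3), its risk cannot be below $d$ anywhere. Hence $G_i=0$. ∎

### D. Proof of Proposition 1

a) Condition on the malicious vectors. The benign estimates keep their law, and Lemma 1 holds for every value of $X_{-i}$. Every benign client therefore gains $\mathbb EV$, with $V$ evaluated on the submitted vectors.

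b) Let $k$ be the attacker. Its vector has the law of an honest estimate with $\theta_k\sim\mathcal N(0,(\gamma^2-1)\mathbf I)$. Client $i$ therefore gains $\mathbb E_{\theta_k}G_i=\mathbb E_{\theta_k}G_k$. By (P1), this is at most $d/\gamma^2$. ∎

## Appendix B: The Price of Perfect Fairness

### A. Proof of Lemma 2

*A common functional.* Put
$$g_i(X):=\mathbb E_U[\delta_i-x_i],\qquad e_i(X):=\mathbb E_U\|\delta_i-x_i\|^2\ge\|g_i(X)\|^2 .$$
Safety implies $\mathbb E_\Theta e_i\le4d$ for all $\Theta$. Taking $\Theta$ to be the center of a unit cube shows that the integrals of $e_i$ and $\|g_i\|$ over unit cubes are uniformly bounded. Therefore
$$T_i(F):=\int_{\mathbb R^{md}}\big(2\langle g_i,\nabla_{x_i}F\rangle-e_iF\big)\,dX$$
defines a tempered distribution. Expanding the squared error gives
$$G_i(\Theta)=T_i\big(\varphi(\cdot-\Theta)\big).$$

Perfect fairness now says that $(T_i-T_k)*\varphi=0$. The Fourier transform of $\varphi$ has no zeros, so $T_i=T_k$. Call this common distribution $T$. It has two properties.

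First, let $f$ and $Q$ be nonnegative Schwartz functions. For every $i$,
$$T\big(f(x_i)Q(X_{-i})\big)\le I(f)\int Q.\tag{6}$$
Indeed, $2\langle g_i,\nabla f\rangle-\|g_i\|^2f\le\|\nabla f\|^2/f$ where $f>0$, and $\nabla f=0$ where $f=0$.

Second, let $\Pi$ be a finite positive measure such that $\Pi*\varphi$ is a Schwartz function. Then
$$T(\Pi*\varphi)=\int G\,d\Pi\ge0.\tag{7}$$
Fubini's theorem applies because $\mathbb E_\Theta[2\|g_i\|\|x_i-\theta_i\|+e_i]\le8d$.

Let $P(X)=\prod_kp(x_k)$ and $P_{-i}=\prod_{k\ne i}p(x_k)$. By (7), the quantity to be bounded is $T(P)$.

*A partition of unity.* Put $n=m-1$ and $a=\zeta/p$. Under $P$, each $a(x_k)$ has mean one and lies in $[0,\varepsilon^3n]$. Its variance is thus at most $\varepsilon^3n$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1+\varepsilon]$ and zero on $[1+2\varepsilon,\infty)$. For $i\le n$, define
$$\chi_i:=\chi\Big(\frac1n\sum_{k\le n,\ k\ne i}a(x_k)\Big),\qquad w_i:=\frac{a(x_i)\chi_i}{n(1+3\varepsilon)} .$$
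The argument of $\chi$ has mean at most one and variance at most $\varepsilon^3$. Chebyshev's inequality gives $\beta:=\mathbb E_P\chi_i\ge1-\varepsilon$. Since $\chi_i$ does not depend on $x_i$,
$$\kappa:=\sum_{i\le n}\mathbb E_Pw_i=\frac\beta{1+3\varepsilon}\in[1-4\varepsilon,1].$$

If some $\chi_i$ is positive, then $\frac1n\sum_{k\le n}a(x_k)\le1+2\varepsilon+\varepsilon^3$. Hence $w_m:=1-\sum_{i\le n}w_i$ is nonnegative everywhere. It does not depend on $x_m$. All the weights are smooth with bounded derivatives, so every test function below is a Schwartz function.

*Bounding each piece.* Applying (6) to client $m$ gives
$$T(Pw_m)\le(1-\kappa)I(p).$$
For $i\le n$, (7) gives $T(\xi(x_i)P_{-i})\ge0$. Adding this term and applying (6) to client $i$ yields
$$\begin{aligned}T\big(Pa(x_i)\chi_i\big)&\le T\big((\zeta+\xi)(x_i)P_{-i}\chi_i\big)+T\big(\xi(x_i)P_{-i}(1-\chi_i)\big)\\&\le\beta I(\zeta+\xi)+\varepsilon I(\xi).\end{aligned}$$
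Divide by $n(1+3\varepsilon)$, sum over $i\le n$, and add the bound on $T(Pw_m)$. ∎

### B. Proof of Theorem 2

Every sequence of dimensions has a subsequence that is constant or tends to infinity. It therefore suffices to treat these two cases. For fixed $d$, we have $dz\sim2\log m$, and the claimed efficiency is asymptotic to $2j_d^2/(d\log m)$. For $d\to\infty$, it is asymptotic to $1/z$ by (P5).

In the second case, we will use
$$\omega:=d(1-1/z)^2\to\infty.\tag{8}$$
To prove (8), note that $\log z\ge1-1/z$. This gives $2\log m\le d(z-1)^2/z=\omega z$. Hence $\omega\ge\log m$ if $z\le2$, while $\omega\ge d/4$ if $z\ge2$.

**Achievability for $d\to\infty$.** Under the Gaussian population, each
$$D_k:=\frac{c\|y_k\|^2}{1+\tau^2}$$
has the $\chi^2_d$ distribution. With $M:=\max\{d-2,D_1,\dots,D_m\}$, we have
$$(1+\tau^2)V^{\rm S}\ge\frac{c(d-2)^2}{M}.$$
Let $t=(1-1/z)/2$. Then $\mathbb Ee^{tD_k}=z^{d/2}\ge e^{td}$, so Jensen's inequality gives
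$$t\,\mathbb EM\le\log(m+1)+\tfrac d2\log z\le tdz+\tfrac1m .$$
The last step uses $\log m+\frac d2\log z=tdz$. This identity also shows that $tdz\ge\log m$. Thus $\mathbb EM\le dz(1+1/(m\log m))$.

By Jensen's inequality again, for all $m\ge2$, $d\ge3$ and $(\mu,\tau)$, LEVEL with $V^{\rm S}$ has
$$\mathcal E\ge\frac{(1-1/m)(1-2/d)^2}{z\,\big(1+1/(m\log m)\big)}.\tag{9}$$
This proves the lower bound in a). It also gives
$$1-\mathcal E\le\Big(1-\frac1z\Big)+\frac1m+\frac4d+\frac1{m\log m}.$$
Since $1/d=o(1-1/z)$ by (8), the last inequality in b) follows.

**Achievability for fixed $d$.** The variable $s_k^2/(1+\tau^2)$ has the law of $\chi^2_n/n$, where $n=d(m-2)$. We use the standard tail bounds
$$\Pr(|\chi^2_n/n-1|>t)\le2e^{-nt^2/8}\quad(0<t<1),\qquad\Pr(\chi^2_d>t)=O(t^{d/2-1}e^{-t/2}).$$
By a union bound, with probability tending to one, every $k$ satisfies
$$\Big|\frac{s_k^2}{1+\tau^2}-1\Big|\le m^{-1/3},\qquad D_k\le2\log m+\tfrac12\sqrt{\log m}.$$
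This probability does not depend on $(\mu,\tau)$. For large $m$, the event implies $\|y_k\|<R_k$ for all $k$, and therefore
$$(1+\tau^2)V^{\rm B}\ge(1-o(1))\frac{2j_d^2}{\log m}.$$
Since $V^{\rm B}\ge0$ everywhere, the required lower bound follows.

**Converse for fixed $d$.** By translation, assume $\mu=0$. Fix $\eta\in(0,1)$, let $B$ be the open unit ball, and view $\psi$ as a radial function on $\mathbb R^d$. Integrating (4) by parts gives
$$\int_{\mathbb R^d}\|\nabla\psi\|^2=j_d^2\int_B\psi^2 .$$
Cutting off $\psi$ smoothly between radii $L$ and $2L$ changes the left side by $O(L^{2-d})$. Take $L$ large and then mollify. We obtain $u\in C_c^\infty$, positive on $\overline B$, with
$$\int\|\nabla u\|^2<(1+\eta)j_d^2\int_Bu^2 .$$

Let $\vartheta$ be smooth, equal to $0$ on $\{\|x\|\le1-s\}$ and to $\pi/2$ on $\{\|x\|\ge1-s/2\}$. Put $u_1=u\cos\vartheta$ and $u_2=u\sin\vartheta$. Taking $s$ small and rescaling $u$, we may assume
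$$\int u_1^2=1,\qquad\int\|\nabla u\|^2\le(1+\eta)j_d^2 .$$

We apply Lemma 2 with
$$R^2=2(1-\eta)(1+\tau^2)\log m,\qquad\zeta=R^{-d}u_1(\cdot/R)^2,\qquad\nu=R^{-d}u_2(\cdot/R)^2 .$$
Since $\zeta$ is supported in the ball of radius $R$, we have $\zeta/p=O(m^{1-\eta})$. We may therefore take $\varepsilon=O(m^{-\eta/3})$, uniformly in $\tau$.

Let $g_R$ be the density of $\mathcal N(0,R^{-2}\mathbf I)$. Scaling gives
$$R^2I(\zeta+\xi)=I(u_1^2+u_2^2*g_R).$$
We split the integral on the right into two parts.

- On $\overline B$, the function $u_1^2+u_2^2*g_R$ tends in $C^1$ to $u^2>0$ as $R\to\infty$. This part tends to $4\int_B\|\nabla u\|^2$.
- Outside $B$, we have $u_1=0$ and $u_2=u$. By (P2), this part is at most $4\int_{B^c}\|\nabla u_2\|^2*g_R$, which tends to $4\int_{B^c}\|\nabla u\|^2$.

Thus $R^2I(\zeta+\xi)\le4(1+\eta)j_d^2+o(1)$. Also $R^2I(\xi)=O(1)$ by (P2), and $I(p)=d/(1+\tau^2)$. Lemma 2 now gives
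$$\mathcal E\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\frac{2j_d^2}{d\log m}.$$
The error is uniform in $\tau$, because $R^2\ge2(1-\eta)\log m$. Let $\eta\downarrow0$.

**Converse for $d\to\infty$.** We take $\xi=0$. The ratios $\sup\zeta/p$ and $I(\zeta)/I(p)$ are invariant under a common translation and dilation. It is therefore enough to construct $\zeta$ for $p=\varphi$.

Fix $\eta\in(0,1/2)$. Implied constants below may depend on $\eta$. Put
$$z_1=1+(1-2\eta)(z-1),\qquad z_2=1+(1-\eta)(z-1).$$
Let $u(x)\in[0,1]$ be a smooth function of $\|x\|^2$ that equals one for $\|x\|^2\le d(z_1+z_2)/2$ and zero for $\|x\|^2\ge dz_2$. We can choose it with
$$\|\nabla u\|^2=O\Big(\frac{z}{d(z-1)^2}\Big)=O\Big(\frac1{\omega z}\Big).$$

Let $g$ be the density of $\mathcal N(0,z_1\mathbf I)$. Set $Z=\int u^2g$ and $\zeta=u^2g/Z$. Chebyshev's inequality gives $1-Z\le8/(\eta^2\omega)\to0$. By Gaussian integration by parts,
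$$\begin{aligned}Z\,I(\zeta)&=\mathbb E_g\|2\nabla u-ux/z_1\|^2\\&=4\mathbb E_g\|\nabla u\|^2+\frac1{z_1}\mathbb E_g\big[u^2(2d-\|x\|^2/z_1)\big].\end{aligned}$$
Since $\mathbb E_g\big|d-\|x\|^2/z_1\big|\le\sqrt{2d}$, we obtain
$$I(\zeta)\le\frac{d+O(\sqrt d)}{z_1}.$$

Next we bound the density ratio. Write $F(t)=t-1-\log t$. Because $z_2/z_1-1\ge\log(z_2/z_1)$,
$$Z\,\frac\zeta\varphi\le\exp\Big(\frac d2\Big[z_2-\frac{z_2}{z_1}-\log z_1\Big]\Big)\le e^{dF(z_2)/2}.$$
We have $e^{dF(z)/2}=m$. By convexity,
$$F(z)-F(z_2)\ge(z-z_2)\Big(1-\frac1{z_2}\Big)\ge\frac{\eta(1-\eta)\,\omega z}{d}.$$
Hence Lemma 2 applies with $\varepsilon=O(e^{-\eta(1-\eta)\omega z/6})=o(1/z)$. It gives
$$\mathcal E\le\kappa\,\frac{1+O(d^{-1/2})}{z_1}+1-\kappa,\qquad1-\kappa=o(1/z).$$

Since $z_1\ge(1-2\eta)z$, we get $\mathcal E\le(1+o(1))/((1-2\eta)z)$. Moreover, $1-1/z_1\ge(1-2\eta)(1-1/z)$, and $d^{-1/2}=o(1-1/z)$ by (8). Thus
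$$1-\mathcal E\ge(1-2\eta-o(1))(1-1/z).$$
Letting $\eta\downarrow0$ completes a) and b). ∎

### C. Proof of Corollary 1

For identical clients, the squared error is $d(1-\mathcal E(\delta;\mu,0))$. If $\log m=o(d)$, then $1-1/z\sim2\sqrt{(\log m)/d}$. Taking $m=\lceil\sqrt d\,\rceil$ in (9) proves the upper bound.

For the lower bound, let $m_0=\lceil\sqrt d/\log d\rceil$. If $m<m_0$, (P3) gives a worst-case error of at least $d/m\ge\sqrt d\log d$. If $m\ge m_0$, use Theorem 2b) and the monotonicity of $z$ in $m$. The error is then at least
$$(1-o(1))\,d\Big(1-\frac1{z(m_0,d)}\Big)=(1-o(1))\sqrt{2d\log d}.\qquad∎$$

## Appendix C: Approximate Fairness

### A. Proof of the Upper Bound in Theorem 3

By translation, assume $\mu=0$. Since $\mathcal E\le1$, we may also assume $K\ge4$. Set
$$s=\big\lceil\sqrt{m/K}\,\big\rceil,\qquad R^2=\tfrac12\log K .$$
Because $m\ge K^2$, we have $s\le2\sqrt{m/K}\le m/2$.

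Fix a smooth $u$ supported in the unit ball, with $\int u^2=1$, and let $\nu=R^{-d}u(\cdot/R)^2$. Draw a uniformly random set $S\subset[m]$ of size $s$. Give its clients independent parameters with density $\nu$, and set all other parameters to zero.

*Fairness limits the gain outside $S$.* Let $\bar G_S$ and $\bar G_{S^c}$ be the mean gains of the two groups. For every draw,
$$v\ge\frac sm\Big(1-\frac sm\Big)(\bar G_S-\bar G_{S^c})^2 .$$
Also $vm/s\le v\sqrt{mK}\le K^{-1/2}$. By (P1) and (P2), $\mathbb E\bar G_S\le C/R^2$, where $C=4\int\|\nabla u\|^2$. Therefore
$$\frac1m\sum_i\mathbb E[G_i\mid i\notin S]=\mathbb E\bar G_{S^c}\le\frac C{R^2}+\sqrt2\,K^{-1/4}.\tag{10}$$

*Safety transfers this limit to identical clients.* Fix $i$, and let $\Lambda_\Theta=\varphi(\cdot-\Theta)/\varphi$. Draw $(S,\Theta)$ and $(S',\Theta')$ independently from the prior conditioned on excluding $i$. Put $\Lambda=\mathbb E\Lambda_\Theta$. Then
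$$\Lambda^2=\mathbb E\big[e^{\langle\Theta,\Theta'\rangle}\Lambda_{\Theta+\Theta'}\big].$$
Client $i$ has parameter zero in $\Theta+\Theta'$. Safety thus implies
$$\mathbb E_0\big[\|\delta_i\|^2\Lambda^2\big]\le dQ,\qquad Q:=\mathbb Ee^{\langle\Theta,\Theta'\rangle}.$$

For each $J\subset[m]\setminus\{i\}$, we have $\Pr(J\subset S')\le(s/(m-1))^{|J|}$. Expanding the product below gives
$$Q\le\mathbb E\prod_{l\in S}\Big(1+(e^{R^2}-1)\mathbf 1\{l\in S'\}\Big)\le\exp\Big(\frac{s^2e^{R^2}}{m-1}\Big)\le e^{8/\sqrt K}.$$
Using $\Lambda\le(1+\Lambda^2)/2$, we get
$$d-\mathbb E[G_i\mid i\notin S]=\mathbb E_0\big[\|\delta_i\|^2\Lambda\big]\le\frac{d-G_i(0)+dQ}2 .$$
Averaging over $i$ and applying (10) yields
$$\frac1m\sum_iG_i(0)\le\frac{4C}{\log K}+2\sqrt2\,K^{-1/4}+d\big(e^{8/\sqrt K}-1\big)=O\Big(\frac1{\log K}\Big).\qquad∎$$

### B. Proof of the Lower Bound in Theorem 3

If $K=\sqrt m$, use LEVEL with $V^{\rm S}$. Since $\log z\le z/2$, we have $z\le2+4(\log m)/d$, and (9) gives the claim.

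Otherwise, $K<\sqrt m$ and $v=1/(K\sqrt m)$. Take $R^2=C'\log(2+K)$. Since $c\ge1/2$, we can choose $C'$, depending only on $d$, so that
$$R^2\ge5,\qquad\pi_0:=\Pr(\chi_d^2>cR^2)\le(2+K)^{-2}.$$
Define
$$O_i:=\mathbf 1\{\|y_i\|>R\},\qquad\bar O:=\frac1m\sum_iO_i,\qquad\mathcal A:=\Big\{\bar O\le\pi_0+2\sqrt{\pi_0/m}\Big\}.$$

Use the model (3) with the targets $V_i:=R^{-2}\mathbf 1_{\mathcal A}(1-O_i)$, which satisfy (S). By Lemma 1, the method is safe, and
$$R^2G_i=\Pr(\mathcal A)-\mathbb E[\mathbf 1_{\mathcal A}O_i].\tag{11}$$

*Fairness.* Fix any $\Theta$. A noncentral chi-square variable stochastically dominates the central one, so $\pi_i:=\mathbb EO_i\ge\pi_0$. Put $\Delta=\frac1m\sum_i(\pi_i-\pi_0)$.

For $i\ne k$, the vectors $y_i$ and $y_k$ satisfy (P4) with $r=-1/(m-1)$. Hence, for all real $a_i$,
$$\operatorname{Var}\Big(\sum_ia_iO_i\Big)\le2\sum_ia_i^2\operatorname{Var}(O_i).\tag{12}$$
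In particular, $\operatorname{Var}(\bar O)\le2(\pi_0+\Delta)/m$.

If $\Delta>4\sqrt{\pi_0/m}$, the event $\mathcal A$ requires $\bar O$ to fall at least $\Delta/2$ below its mean. Chebyshev's inequality then gives $\Pr(\mathcal A)\le8(\pi_0+\Delta)/(m\Delta^2)$. It follows, for every value of $\Delta$, that
$$\Pr(\mathcal A)\,\Delta\le4\sqrt{\pi_0/m}+8/m.\tag{13}$$

Now take $a_i=\operatorname{Cov}(\mathbf 1_{\mathcal A},O_i)$. By (12) and the Cauchy–Schwarz inequality,
$$\sum_ia_i^2=\operatorname{Cov}\Big(\mathbf 1_{\mathcal A},\sum_ia_iO_i\Big)\le\frac12\Big(\frac12\sum_ia_i^2\Big)^{1/2},$$
so $\sum_ia_i^2\le1/8$. Moreover,
$$\mathbb E[\mathbf 1_{\mathcal A}O_i]-\Pr(\mathcal A)\pi_0=\Pr(\mathcal A)(\pi_i-\pi_0)+a_i .$$
The first term on the right lies in $[0,1]$. Combining this identity with (11) and (13) gives
$$R^4\operatorname{var}_iG_i\le2\Pr(\mathcal A)\Delta+\frac1{4m}\le8\sqrt{\frac{\pi_0}m}+\frac{17}m\le\frac{25}{K\sqrt m}=25v .$$
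Since $R^4\ge25$, the method is $v$-fair.

*Efficiency.* For identical clients, $\Delta=0$. Chebyshev's inequality gives $\Pr(\mathcal A)\ge1/2$. Since $\pi_0\le1/4$, equation (11) yields
$$G_i\ge\frac1{4R^2}=\frac1{4C'\log(2+K)}$$
for every client and every $\mu$. ∎
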